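\documentclass{article}
\usepackage[letterpaper,textwidth=5.8in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fs}{f_{\mathrm{struct}}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Universal Consistency of Deep Proxy Causal Learning\\ and its Exact Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proxy causal learning (PCL) identifies a causal effect under hidden confounding through a \emph{bridge function}, which solves an ill-posed integral equation. Existing consistency guarantees, including the one for the deep feature proxy variable method (DFPV), add regularity conditions to identification: a bounded inverse, smoothness, a second bridge function, or a first stage that is accurate for every candidate feature. We show that one known number can replace all of them. Given a bound on the $p$-th moment of a bridge function, for any $p>1$, DFPV constrained by that bound converges almost surely to the structural function in every complete proxy model with bounded outcome. The condition is exact. For $p=1$, no estimator of any kind is consistent at every model, even if each model has a bounded bridge function and a bounded inverse. We also sharpen the finite-sample bound for DFPV so that it applies to ill-posed problems, and extend universal consistency to confounded bandit policy evaluation.
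\end{abstract}

\section{Introduction}

A causal effect is \emph{identified} when the distribution of the data determines it. To use the effect in practice, we need more: a procedure that approaches it as the sample grows. Suppose, for example, that we study how the dose of a drug affects recovery, and that an unrecorded level of frailty influences both. If two recorded measurements carry enough information on frailty, the effect is identified. We would then like to know whether any single method is sure to find it, without assumptions on how smoothly or how strongly the measurements depend on frailty. In ordinary regression such methods exist, and are called \emph{universally consistent} \citep{Stone,Gyorfi}.

Proxy causal learning (PCL) formalizes this example. \citet{Miao} show that the effect is an average of a \emph{bridge function}, which solves an integral equation. \citet{Deaner} and \citet{Mastouri} estimate the bridge function by two-stage regression with fixed features, and \citet{Xu} learn the features with neural networks, in the deep feature proxy variable method (DFPV). The main theorem of \citet{Xu} bounds the error of DFPV by Rademacher complexities and misspecification errors. It yields consistency when the integral operator has a bounded inverse, a density ratio is square integrable, and the first stage can fit the conditional mean of every feature in the hypothesis space.

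Later work relaxes some of these conditions at the price of others. The bounded inverse can be replaced by the existence of a second, \emph{treatment} bridge function \citep{Deaner,Kallus}; \citet{Bozkurt} take this route for neural two-stage estimators. For the related instrumental variable problem, \citet{Kim} and \citet{Shen} derive rates from smoothness and link conditions, and \citet{Bennett} dispense with a well-specified first stage under a source condition. \citet{ChenPouzo} prove consistency without a compact parameter space, but assume that the first stage is uniformly accurate. On the negative side, \citet{Graham} show that the causal effect can be discontinuous in Hellinger distance, and that a norm bound on a bridge function restores continuity. Their result excludes locally uniform inference. It does not decide pointwise consistency, since a discontinuous parameter may still have a consistent estimator. To our knowledge, neither a universal consistency theorem nor a pointwise impossibility theorem is available for PCL.

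In this paper, we prove both, and they meet. DFPV is universally consistent once it is told a bound on a superlinear moment of a bridge function. No condition is placed on the degree of ill-posedness, on smoothness, or on the worst-case error of the first stage. A bound on the first moment, in contrast, is insufficient for every estimator. Section~\ref{sec:prelim} reviews PCL and the existing guarantee. Section~\ref{sec:main} gives the sharper finite-sample bound, the universal consistency theorem, and its version for policy evaluation. Section~\ref{sec:limit} gives the converse. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

In this section, we state the assumptions and recall the DFPV estimator with its known error bound.

\paragraph{Notation.} We write $P_A$ for the law of $A$, and $\nu[k]$ for the integral of $k$ under a measure $\nu$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_p$ is the $L^p$ norm under the observational law. An expectation involving a fitted function is over a fresh observation, with the training data held fixed.

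\subsection{Problem Setting}

Let $A$ be the treatment, $Y$ the outcome, $Z$ the treatment-inducing proxy and $W$ the outcome-inducing proxy. The hidden confounder $U$ takes values in a standard Borel space. We suppose that $|Y|\le M$ for a known $M>0$. The variables $A,Z,W$ take values in unit cubes of dimensions $d_A,d_Z,d_W$. This covers arbitrary Euclidean variables, since we can apply a sigmoid to each coordinate. The target is the structural function
\[
\fs(a)=\E_U\big[\E[Y\mid A=a,U]\big].
\]
We use the operators and the regression function
\[
Th=\E[h(A,W)\mid A,Z],\qquad (Sh)(a)=\E_W[h(a,W)],\qquad r=\E[Y\mid A,Z].
\]
A bridge function is fitted under the joint law of $(A,W)$ and averaged under the product of the marginals. We therefore measure its size under both, and set
\[
\mu=P_A\otimes P_W,\quad \nu=\tfrac12(P_{AW}+\mu),\qquad
\bar\mu=P_A\otimes P_U,\quad \bar\nu=\tfrac12(P_{AU}+\bar\mu).
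\]
A \emph{moment function} is a convex, strictly increasing $\Gamma:[0,\infty)\to[0,\infty)$ with $\Gamma(0)=0$ and at most polynomial growth. It is \emph{superlinear} if $\Gamma(t)/t\to\infty$ as $t\to\infty$. Examples of superlinear moment functions are $t^p$ with $p>1$, and $t\log(1+t)$.

\begin{assum}[Proxy structure]\label{a:struct}
$Y\indep Z\mid (A,U)$ and $W\indep(A,Z)\mid U$.
\end{assum}

\begin{assum}[Completeness]\label{a:complete}
If $\bar\nu[\Gamma(|l|)]<\infty$ and $\E[l(A,U)\mid A,Z]=0$ almost surely, then $l=0$ $\bar\mu$-almost everywhere.
\end{assum}

\begin{assum}[Bridge function]\label{a:bridge}
There is a measurable $h^*$ with $Th^*=r$ and $\nu[\Gamma(|h^*|)]\le B$.
\end{assum}

We denote by $\cP(\Gamma,B)$ the class of \emph{all} models satisfying these three assumptions. In each of them $\fs=Sh^*$, as in \citet{Miao}; Appendix~\ref{app:id} gives the proof. The bridge function need not be unique. For $\Gamma(t)=t^2$, Assumption~\ref{a:complete} follows from one of the two completeness conditions on the confounder in \citet{Xu}, read as usual for almost every $z$. If $|h^*|\le M$, as in their well-specified case, we may take $B=M^2$.

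\subsection{Two-stage Regression with Adaptive Features}

DFPV models the bridge function as
\[
h(a,w)=u^\top\big(\psi_A(a)\otimes\psi(w)\big)=c(a)^\top\psi(w),
\]
where $\psi_A,\psi$ are neural features and $c$ absorbs $u$ and $\psi_A$. Let $\cH$ be a set of pairs $(c,\psi)$, and let $\cG$ be a set of bounded vector-valued functions of $(a,z)$. We observe three independent i.i.d.\ samples: $(a_i,z_i,w_i)_{i\le m}$, $(\tilde a_i,\tilde z_i,\tilde y_i)_{i\le n}$ and $(w_i')_{i\le n_W}$. For each $\psi$, Stage 1 fits $\hat g_\psi\in\cG$ by minimizing $\hat{\mathcal L}_1$. Stage 2 then selects $(\hat c,\hat\psi)\in\cH$ by minimizing $\hat{\mathcal L}_2$, where
\[
\hat{\mathcal L}_1(g;\psi)=\frac1m\sum_{i=1}^m\|\psi(w_i)-g(a_i,z_i)\|^2,\qquad
\hat{\mathcal L}_2(c,\psi)=\frac1n\sum_{i=1}^n\ell\big(\tilde y_i-c(\tilde a_i)^\top\hat g_\psi(\tilde a_i,\tilde z_i)\big),
\]
and $\ell(t)=t^2$. We write $\hat h=\hat c^\top\hat\psi$ and $\hat r=\hat c^\top\hat g_{\hat\psi}$. The output is $\hat f(a)=n_W^{-1}\sum_i\hat h(a,w_i')$.

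The misspecification errors of the two stages are
\[
\kappa_1(\psi)=\inf_{g\in\cG}\|T\psi-g\|_2^2,\qquad \kappa_1=\sup_\psi\kappa_1(\psi),\qquad
\kappa_2=\inf_{\cH}\|Th-r\|_2,
\]
and their excess risks are
\[
\cE_1=\sup_\psi\big\{\|T\psi-\hat g_\psi\|_2^2-\kappa_1(\psi)\big\},\qquad
\cE_2=\|\hat r-r\|_2^2-\inf_{\cH}\|c^\top\hat g_\psi-r\|_2^2 .
\]
Let $\tau$ be the least constant with $\|k\|_2\le\tau\|Tk\|_2$ for all $k\in L^2(P_{AW})$. Let $\alpha=d\mu/dP_{AW}$ and $\eta^2=\esssup\E[\alpha^2\mid A]$. When $\|c\|\le M$, $\|\psi\|\le1$ and $\|g\|\le1$ pointwise, the argument of \citet{Xu} gives
\begin{equation}\label{eq:old}
\|\hat f-\fs\|_2\le\eta\tau\Big(\kappa_2+2M\sqrt{\kappa_1+\cE_1}+\sqrt{\cE_2}\Big)+O_p(n_W^{-1/2}).
\end{equation}
Their theorem follows on bounding $\cE_1\le4\hat{\mathfrak R}_1+O_p(m^{-1/2})$ and $\cE_2\le4\hat{\mathfrak R}_2+O_p(n^{-1/2})$, where $\hat{\mathfrak R}_1,\hat{\mathfrak R}_2$ are the empirical Rademacher complexities of the two loss classes. Their constants are at least as large as those defined here.

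Two features limit \eqref{eq:old}. First, injectivity of $T$ does not make $\tau$ finite. A compact operator is bounded below only on a finite-dimensional space, so $\tau=\infty$ in the usual setting of continuous proxies with a compact conditional expectation operator. Second, $\kappa_1$ is a supremum over all features. Nothing forces it to vanish when the feature class grows and the law of $W$ given $(A,Z)$ is arbitrary.

\section{Consistency of Deep Feature Proxy Causal Learning}\label{sec:main}

In this section, we remove both limitations. We first refine \eqref{eq:old} for arbitrary hypothesis spaces, and then give one choice of networks that is consistent throughout $\cP(\Gamma,B)$.

\subsection{A Finite-Sample Bound without a Bounded Inverse}

For a weight function $q(a,z)$, let $\|q\|_*^2=\esssup\E[q^2\mid A]$. When this is finite, define
\[
\Delta(q)=\sup_{\cH}\big\|Sh+\E[q\,(Y-h)\mid A]-\fs\big\|_2 .
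\]
This is the largest bias left after correcting a hypothesis by its $q$-weighted residual. The weights appear only in the analysis. The case $\Delta(q)=0$ corresponds to the treatment bridge argument of \citet{Deaner} and \citet{Bozkurt}, and trading imbalance against the size of the weights is familiar from \citet{Hirshberg}.

We next measure how well Stage 1 can represent a \emph{direction} $v(a,z)$. If $\cG$ is convex and symmetric, set
\[
\gamma(v)=\inf_{t\ge0,\ g\in\cG}\big\{\|v-tg\|_2+t\big\}.
\]
Otherwise set $\gamma(v)=\|v\|_2$. With $\chi_h=(Sh-\fs)/\|Sh-\fs\|_2$ and $0/0=0$, let $\bar\gamma(q)=\sup_{\cH}\gamma(q\chi_hc)$.

\begin{thm}\label{thm:finite}
Suppose that $\|c\|\le L$ and $\|\psi\|\le1$ pointwise on $\cH$, and put
$\kappa=\inf_{\cH}\{\|Th-r\|_2+L\sqrt{\kappa_1(\psi)}\}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:new}
\begin{split}
\|\hat f-\fs\|_2\le{}&\inf_q\Big\{\Delta(q)+\|q\|_*\big(\kappa+2L\sqrt{\cE_1}+\sqrt{\cE_2}\big)+\bar\gamma(q)\sqrt{\kappa_1}\Big\}\\
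&+L\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt{n_W}} .
\end{split}
\end{equation}
The quantities in this bound have the following properties.
\begin{enumerate}
\item[(a)] Always $\kappa\le\kappa_2+L\sqrt{\kappa_1}$ and $\bar\gamma(q)\le L\|q\|_*$.
\item[(b)] If $\eta\tau<\infty$ and some $h^*\in L^2(P_{AW})$ has $Th^*=r$ and $Sh^*=\fs$, then there is a $q$ with $\Delta(q)=0$ and $\|q\|_*\le\eta\tau$.
\item[(c)] If the model lies in $\cP(t^2,B)$ for some $B$, then for each $\eps>0$ there is a bounded $q$ with $\Delta(q)\le\eps$. It depends on $\cH$ only through $L$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:finite}. By (a) and (b), the infimum in \eqref{eq:new} with $L=M$ is at most $\sqrt2$ times the leading term of \eqref{eq:old}. By (c), it tends to zero with the errors of the two stages even when $\tau=\eta=\infty$ and no treatment bridge exists. The role of the first stage also changes. The term $\kappa$ involves its error at just one good feature, while the worst-case error $\kappa_1$ is multiplied by $\bar\gamma(q)$, which a rich convex class can make small.

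\subsection{Universal Consistency of DFPV}\label{sec:universal}

We now specify the networks. Lipschitz constants refer to the maximum norm on the inputs. On $\R^d$, consider the ReLU network
\[
\Lambda(x)=\big(1-\max(0,x_1,\dots,x_d)+\min(0,x_1,\dots,x_d)\big)_+ .
\]
The \emph{hat functions} $\Lambda_{j,i}(x)=\Lambda(jx-i)$, $i\in\{0,\dots,j\}^d$, are the nodal basis of the standard triangulation of $[0,1]^d$ \citep{Yarotsky}. They are nonnegative, sum to one, are $2j$-Lipschitz, and vanish when $\|x-i/j\|_\infty\ge1/j$.

On each cube, let $\mathcal N_K$ be any class of $K$-Lipschitz networks with values in $[-1,1]$ that contains zero and the hat functions with $j\le K/2$. For instance, we can take all such ReLU networks of any architecture that can represent $\Lambda$. Let the sample sizes be indexed by $N$, with $m,n,n_W\ge N$. Choose integers $K=K_N$ and $J=J_N$ such that
\begin{equation}\label{eq:schedule}
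K\to\infty,\qquad \log K=o(\log J),\qquad \log J=o(\log N).
\end{equation}
One choice is $K=\lceil\log\log N\rceil$ and $J=\lceil\log N\rceil$. We run DFPV as follows.

\paragraph{Stage 1.} The class $\cG$ consists of the maps $g(a,z)=V(\phi_A(a)\otimes\phi_Z(z))\in\R^K$, where $\phi_A,\phi_Z$ have finitely many coordinates, all in $\mathcal N_J$, and the norms of the columns of $V$ sum to at most $J$. Concatenating features shows that $\cG$ is convex, and it is clearly symmetric.

\paragraph{Stage 2.} The features $\psi_A,\psi$ have $K$ coordinates in $\mathcal N_K$ and norm at most one pointwise, and $\|u\|\le K$. In addition, we require
\begin{equation}\label{eq:constraint}
\hat\nu[\Gamma(|h|)]\le B+1,\qquad \hat\nu=\tfrac12\big(\hat P_{AW}+\hat P_A\otimes\hat P_W\big),
\end{equation}
where the empirical laws come from the Stage 1 sample. To allow bridge functions with infinite variance, we use the Huber loss: $\ell(t)=t^2$ for $|t|\le3M$, and $\ell(t)=6M|t|-9M^2$ otherwise.

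\medskip
Each loss is minimized to within $1/J$, by any measurable rule, and $\hat f$ is clipped to $[-M,M]$. The procedure depends on the model only through $M$, $\Gamma$ and $B$.

\begin{thm}\label{thm:universal}
Let $\Gamma$ be superlinear. For every model in $\cP(\Gamma,B)$,
\[
\|\hat f-\fs\|_2\to0\qquad\text{almost surely as }N\to\infty .
\]
For $\Gamma(t)=t^2$, the same holds with the squared loss in Stage 2.
\end{thm}

The proof is in Appendices~\ref{app:nets} and~\ref{app:causal}. Its difficulty is that approximation errors may decay arbitrarily slowly, so they must never be multiplied by a constant that grows with the networks. In particular, we cannot show that Stage 1 fits the selected feature $\hat\psi$ well. We show instead that its residual is nearly orthogonal to every direction of moderate Lipschitz constant, however large that residual is. Related links between loss minimization and orthogonality appear in work on multicalibration \citep{Blasiok}. The constraint \eqref{eq:constraint} then supplies weak compactness, as in the method of quasi-solutions \citep{Ivanov} and in \citet{ChenPouzo}. Weak convergence alone would not control the error of a curve. We obtain convergence in norm by including a smoothed sign of the error among the directions, in the spirit of \citet{Yatracos}.

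No rate can hold over the whole class. When $U$ is constant and $B\ge\Gamma(M)$, the class contains every regression problem with $|Y|\le M$, for which convergence can be arbitrarily slow \citep[Theorem 3.1]{Gyorfi}. Also, like \citet{Xu}, we study near-minimizers of the losses, and make no claim about gradient descent.

\subsection{Policy Evaluation}

Let $\pi$ be a measurable policy that acts on a variable $C$ with $C\indep W\mid U$. Its value is $v(\pi)=\E_{C,U}[\E[Y\mid A=\pi(C),U]]$. In this subsection, let $\mu$ be the law of $(\pi(C),W)$ and $\bar\mu$ the law of $(\pi(C),U)$, and redefine $\nu,\bar\nu$ accordingly. Let $\hat\mu$ be the empirical law of at least $N$ independent copies of $(\pi(C),W)$. We run the same procedure with $\hat\nu=\frac12(\hat P_{AW}+\hat\mu)$, and return $\hat v(\pi)=\hat\mu[\hat h]$.

\begin{thm}\label{thm:policy}
If Assumptions~\ref{a:struct}--\ref{a:bridge} hold for these measures and $\Gamma$ is superlinear, then $\hat v(\pi)\to v(\pi)$ almost surely.
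\end{thm}

The corresponding result of \citet{Xu} needs $\tau<\infty$ and a bounded density ratio $d\mu/dP_{AW}$. Here the only overlap requirement is the absolute continuity $\bar\mu\ll P_{AU}$ contained in Assumption~\ref{a:complete}.

\section{The Limit of Consistent Proxy Learning}\label{sec:limit}

It is natural to try to remove the remaining input, by letting $B$ grow slowly or choosing it from the data. In this section, we show that this cannot work, for DFPV or for any other method. We say that $Z$ is \emph{complete for $U$} if, given each value of $A$, the only integrable function of $U$ with zero conditional mean given $Z$ is zero. We use the same term for other pairs of variables.

\begin{thm}\label{thm:impossible}
There are two families $\mathcal F_1,\mathcal F_2$ of models, with $A,Y\in\{0,1\}$ and $Z,W\in[0,1]$, whose members have the following properties.
\begin{enumerate}
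\item[(i)] Assumption~\ref{a:struct} holds, $\frac14\le P(A=1\mid U)\le\frac34$, and $\eta\le3$.
\item[(ii)] Both proxies are complete for $U$, and $Z$ is complete for $W$.
\item[(iii)] There is a bounded bridge function $h^*\ge0$, and $\nu[h^*]\le1$.
\item[(iv)] In $\mathcal F_1$, we have $\tau<\infty$. In $\mathcal F_2$, the operator $T$ is Hilbert--Schmidt.
\end{enumerate}
Let $\hat f_N$ be any sequence of estimators, possibly randomized, based on $N$ independent copies of $(A,Y,Z,W)$. Then each family contains a fixed model under which
\[
\limsup_{N\to\infty}P\big(\|\hat f_N-\fs\|_2>1/30\big)>0 .
\]
\end{thm}

The family $\mathcal F_1$ has the bounded inverse and overlap required in \eqref{eq:old}. The family $\mathcal F_2$ has the compact operator assumed in the identification result of \citet{Xu}. In both, each bridge function is bounded, but there is no common bound.

The proof, in Appendix~\ref{app:impossible}, gives more. An estimator that succeeds on all the weak-proxy members of $\mathcal F_1$ must fail on a member in which both proxies determine $U$ exactly, $\tau=1$, and $0\le h^*\le1$. There it fails with probability tending to one along a subsequence. We hide dependence at fine scales, following \citet{RobinsRitov} and \citet{ShahPeters}, and use Baire's theorem to obtain one model that is bad for infinitely many $N$. \citet{Sutherland} uses a category argument in this way for conditional independence testing.

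\begin{cor}
Let $\Gamma$ be a moment function. The class $\cP(\Gamma,B)$ admits a consistent estimator for every $B$ if and only if $\Gamma$ is superlinear. In that case, DFPV is such an estimator.
\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{thm:universal}. If $\Gamma$ is not superlinear, convexity gives $\Gamma(t)\le bt$ for some finite $b$. After multiplying $Y$ by $M$, the family $\mathcal F_1$ lies in $\cP(\Gamma,bM)$, and Theorem~\ref{thm:impossible} applies.
\end{proof}

\section{Conclusion}

We have determined which moment bounds on the bridge function make proxy causal learning possible for all complete proxy models with bounded outcome. Any superlinear moment suffices, and two-stage regression with neural features attains consistency. The first moment does not suffice for any method. Some prior information beyond identification is therefore unavoidable, but it need not concern smoothness or the strength of the proxies.

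Our schedule \eqref{eq:schedule} is chosen to work in every dimension, and is conservative. It would be useful to know how fast the second-stage networks may grow relative to the first, and whether a gradient-based algorithm can inherit the guarantee.

\appendix

\section{Identifiability}\label{app:id}

In this appendix, we adapt the identification argument of \citet{Miao} and \citet{Deaner} to a general moment function. Let $\bar y(a,u)$ be a version of $\E[Y\mid A=a,U=u]$ bounded by $M$. Applying Assumption~\ref{a:complete} to indicators of $P_{AU}$-null sets gives $\bar\mu\ll P_{AU}$. Hence the choice of version changes $\fs$ only on a null set, and does not change $v(\pi)$ in the policy setting. Note also that a finite $\Gamma$-moment implies integrability, because $\Gamma(t)\ge\Gamma(1)t$ for $t\ge1$.

\begin{lem}\label{lem:id}
Let Assumptions~\ref{a:struct}--\ref{a:bridge} hold. If $\nu[\Gamma(|k|)]<\infty$ and $Tk=0$, then $\mu[k]=0$. Moreover, $Sh^*=\fs$ $P_A$-almost everywhere. In the policy setting, the first statement holds unchanged, and $\mu[h^*]=v(\pi)$.
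\end{lem}

\begin{proof}
For $k$ with a finite $\Gamma$-moment, put $l_k(a,u)=\int k(a,w)\,P_{W|U=u}(dw)$. Drawing $(a,u)$ from $\bar\mu$ and then $w$ from $P_{W|U=u}$ gives $(a,w)$ the law $\mu$. In the policy setting, this uses $C\indep W\mid U$. Since $W\indep A\mid U$, the same operation takes $P_{AU}$ to $P_{AW}$. Thus $l_k$ is defined $\bar\nu$-almost everywhere, $\bar\mu[l_k]=\mu[k]$, and Jensen's inequality gives $\bar\nu[\Gamma(|l_k|)]\le\nu[\Gamma(|k|)]$. By Assumption~\ref{a:struct},
\[
\E[l_k(A,U)\mid A,Z]=Tk,\qquad \E[\bar y(A,U)\mid A,Z]=r .
\]
If $Tk=0$, Assumption~\ref{a:complete} gives $l_k=0$ under $\bar\mu$, so $\mu[k]=0$. Next, $(l_{h^*}-\bar y)/2$ has zero conditional mean, and its $\Gamma$-moment is at most $(B+\Gamma(M))/2$. Hence $l_{h^*}=\bar y$ under $\bar\mu$. Integrating over $P_U$, or over $\bar\mu$ in the policy setting, finishes the proof.
\end{proof}

\section{Consistency of DFPV}

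In this appendix, we prove Theorems~\ref{thm:finite}--\ref{thm:policy}. We start with a property of Stage 1 that all three use. We also use the Dunford--Pettis theorem: a uniformly integrable subset of $L^1$ of a probability measure is relatively weakly compact, and each sequence in it has a weakly convergent subsequence.

\subsection{Directional error of the first stage}

\begin{lem}\label{lem:direction}
For every feature $\psi$ in the hypothesis space, with $\|\psi\|\le1$ pointwise, and every square integrable $v(a,z)$,
\[
\big|\E[v^\top(T\psi-\hat g_\psi)]\big|\le\sqrt{\cE_1}\,\|v\|_2+\sqrt{\kappa_1(\psi)}\,\gamma(v).
\]
\end{lem}

\begin{proof}
We have $\|T\psi-\hat g_\psi\|_2^2\le\kappa_1(\psi)+\cE_1$, which proves the claim when $\gamma(v)=\|v\|_2$. Suppose now that $\cG$ is convex and symmetric. Let $g_\psi$ be the $L^2$ projection of $T\psi$ on the closure of $\cG$, and put $e=T\psi-g_\psi$. Then $\|e\|_2^2=\kappa_1(\psi)$, and
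\begin{equation}\label{eq:proj}
\langle e,g-g_\psi\rangle\le0\qquad\text{for all }g\in\cG .
\end{equation}
Taking $g=\hat g_\psi$ gives $\|\hat g_\psi-g_\psi\|_2^2\le\|T\psi-\hat g_\psi\|_2^2-\|e\|_2^2\le\cE_1$. The projection is nonexpansive and fixes zero, so $\|g_\psi\|_2\le\|T\psi\|_2\le1$. Applying \eqref{eq:proj} to $g$ and $-g$ therefore gives $|\langle e,g\rangle|\le\langle e,g_\psi\rangle\le\|e\|_2$. For all $t\ge0$ and $g\in\cG$, it follows that
\[
|\langle e,v\rangle|\le|\langle e,v-tg\rangle|+t|\langle e,g\rangle|\le\|e\|_2\big(\|v-tg\|_2+t\big).
\]
The claim follows from $T\psi-\hat g_\psi=e+(g_\psi-\hat g_\psi)$.
\end{proof}

We will combine this lemma with the decomposition
\begin{equation}\label{eq:split}
T\hat h-r=\hat c^\top(T\hat\psi-\hat g_{\hat\psi})+(\hat r-r).
\end{equation}

\subsection{Finite-sample bound}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
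Fix $q$ and let $\chi=\chi_{\hat h}$. Since $\chi$ is a function of $A$ with $\|\chi\|_2\le1$, we have $\|q\chi\|_2\le\|q\|_*$. By the definition of $\Delta$, then \eqref{eq:split} and Lemma~\ref{lem:direction},
\begin{align*}
\|S\hat h-\fs\|_2=\E[\chi\,(S\hat h-\fs)]
&\le\Delta(q)+\E[q\chi\,(T\hat h-r)]\\
&\le\Delta(q)+L\|q\|_*\sqrt{\cE_1}+\bar\gamma(q)\sqrt{\kappa_1}+\|q\|_*\|\hat r-r\|_2 .
\end{align*}
For every $(c,\psi)\in\cH$, the triangle inequality gives
\[
\|c^\top\hat g_\psi-r\|_2\le\|Th-r\|_2+L\sqrt{\kappa_1(\psi)}+L\sqrt{\cE_1}.
\]
Hence $\|\hat r-r\|_2\le\kappa+L\sqrt{\cE_1}+\sqrt{\cE_2}$, and we obtain the infimum in \eqref{eq:new}.

For the last term, $\|\hat f-S\hat h\|_2\le L\,\|n_W^{-1}\sum_i\hat\psi(w_i')-\E\hat\psi(W)\|$. Given the first two samples, this Euclidean norm has mean at most $n_W^{-1/2}$, and changes by at most $2/n_W$ when one $w_i'$ changes. McDiarmid's inequality completes the proof of \eqref{eq:new}.

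Part (a) follows from the definitions and $\gamma(v)\le\|v\|_2$.

For (b), the operator $R=T(T^*T)^{-1}$ exists and has norm at most $\tau$. Put $q=R\alpha$, so that $\E[q\mid A,W]=T^*q=\alpha$. The operators $T$ and $T^*$ commute with multiplication by $1_E(A)$, and hence so does $R$. Thus $\|1_Eq\|_2^2\le\tau^2\|1_E\alpha\|_2^2\le\tau^2\eta^2P_A(E)$ for every Borel set $E$, which gives $\|q\|_*\le\eta\tau$. Finally,
\[
\E[q\,(Y-h)\mid A]=\E[q\,(h^*-h)\mid A]=\E[\alpha\,(h^*-h)\mid A]=\fs-Sh,
\]
so $\Delta(q)=0$.

For (c), let $H=L+|h^*|\in L^2(\nu)$, and define
\[
\mathcal K=\big\{k\in L^1(\nu):\ |k(a,w)|\le\chi(a)H(a,w)\text{ for some }\chi\ge0\text{ with }\|\chi\|_2\le1\big\}.
\]
This set is convex. The first marginal of $\nu$ is $P_A$, so $\nu[|k|1_E]\le\nu[H^21_E]^{1/2}$ for $k\in\mathcal K$, and $\mathcal K$ is uniformly integrable. It is also closed. Indeed, if $k_j\to k$ in $L^1(\nu)$, a subsequence of the corresponding $\chi_j$ converges weakly in $L^2(P_A)$ to some $\chi\ge0$ of norm at most one, and then $\nu[|k|1_E]\le\nu[\chi H1_E]$ for all $E$. Hence $\mathcal K$ is weakly compact.

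If $k\in\mathcal K$ and $Tk=0$, then $k1\{\chi\le t\}$ lies in $L^2(\nu)$ and in the null space of $T$. Lemma~\ref{lem:id} and $t\to\infty$ give $\mu[k]=0$. For bounded $q$, the identities $Th^*=r$ and $Sh^*=\fs$ and duality in $L^2(P_A)$ give
\[
\Delta(q)=\sup_{\cH}\big\|S(h-h^*)-\E[q\,(h-h^*)\mid A]\big\|_2\le\max_{k\in\mathcal K}\big\{\mu[k]-\E[qk]\big\}.
\]
The expression in braces is affine and continuous in each argument, both domains are convex, and $\mathcal K$ is compact. The minimax theorem \citep{Sion} therefore lets us exchange the infimum over bounded $q$ with the maximum. For fixed $k$, the infimum is $-\infty$ if $Tk\ne0$, and is $\mu[k]=0$ otherwise. So the infimum of the right side is zero. That side depends on $\cH$ only through $L$.
\end{proof}

\subsection{Generalization and approximation errors}\label{app:nets}

We now work with the procedure of Section~\ref{sec:universal}. In Stage 2, $\|c\|\le K$ and $|h|\le K$, and the functions $c,\psi,h,Sh$ have Lipschitz constants at most $2K^{5/2}$. By \eqref{eq:schedule}, every fixed power of $K$ is $J^{o(1)}$. In Stage 1, each $g\in\cG$ is bounded by $J$ and is $2J^2$-Lipschitz.

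\begin{lem}\label{lem:ulln}
Almost surely, for all large $N$, the empirical and population means of
\[
\|\psi(w)-g(a,z)\|^2,\qquad \ell\big(y-c(a)^\top g(a,z)\big),\qquad \Gamma(|h(a,w)|),\qquad w\mapsto h(a_0,w)
\]
differ by at most $1/J$. The means are taken over the Stage 1 sample, the Stage 2 sample, $\hat\nu$ and the third sample, respectively. This holds simultaneously for all $g\in\cG$, all $a_0$, and all $(c,\psi)$ satisfying the norm constraints, whether or not they satisfy \eqref{eq:constraint}. In the policy setting, the last mean is replaced by $\hat\mu[h]$.
\end{lem}

\begin{proof}
On a fixed box of dimension $d$, the $1$-Lipschitz functions bounded by one have a uniform $\eps$-net of size at most $\exp(C_0\eps^{-d})$ \citep{KT}. By Hoeffding's inequality, the largest deviation of their empirical means exceeds $3\eps$ with probability at most $2\exp(C_0\eps^{-d}-N\eps^2/2)$. This is summable for $\eps=N^{-1/(d+3)}$, so the Borel--Cantelli lemma applies. For $\hat P_A\otimes\hat P_W$, we replace one marginal at a time.

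The function $\Gamma$ has slope at most $\Gamma(K+1)$ on $[0,K]$. So every listed function has supremum and Lipschitz constant bounded by a fixed power of $J$, for large $N$. Since $J=N^{o(1)}$, the deviations are eventually below $1/J$.
\end{proof}

From now on we fix a realization of the data for which Lemma~\ref{lem:ulln} holds. The rest of the argument is deterministic. For large $N$, near-optimality in Stage 1 and the constraint \eqref{eq:constraint} give
\begin{equation}\label{eq:event}
\cE_1\le3/J,\qquad \nu[\Gamma(|\hat h|)]\le B+2 .
\end{equation}

\begin{lem}\label{lem:approx}
Let $v_N(a,z)\in\R^K$ have supremum and Lipschitz constant at most $J^{o(1)}$. There are $t_N\to0$ and $g_N\in\cG$ with $t_N\ge0$ and $\sup\|v_N-t_Ng_N\|\to0$. In particular, $\gamma(v_N)\to0$.
\end{lem}

\begin{proof}
Put $d=d_A+d_Z$ and $j=\lfloor J^{1/(2d)}\rfloor$, so that $j\le J/2$ for large $N$. The interpolant
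\[
\sum_{i,i'}v_N(i/j,i'/j)\,\Lambda_{j,i}(a)\,\Lambda_{j,i'}(z)
\]
is uniformly within $J^{o(1)}/j$ of $v_N$. The norms of its coefficients sum to at most $(j+1)^dJ^{o(1)}=J^{1/2+o(1)}$. Hence it belongs to $t_N\cG$ with $t_N=J^{-1/2+o(1)}$.
\end{proof}

The next lemma uses the accuracy of Stage 1 only at a fixed feature.

\begin{lem}\label{lem:stage2}
Under Assumption~\ref{a:bridge}, $\|\hat r-r\|_1\to0$.
\end{lem}

\begin{proof}
Fix $\eps>0$. We build a comparison function in three steps. First, truncate $h^*$ at a high level, which does not increase its $\Gamma$-moment. Second, use Lusin's theorem to replace the truncation by a continuous function that has the same bound and agrees with it outside a set of small $\nu$-measure. Third, interpolate this function by the products $\Lambda_{j,i}(a)\Lambda_{j,i'}(w)$, with $j$ large and fixed. We obtain $h_0=c_0^\top\psi_0$, not depending on $N$, with
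\[
\nu[|h_0-h^*|]\le\eps,\qquad \nu[\Gamma(|h_0|)]\le B+\tfrac12 .
\]
A vector of hat functions has norm at most one. After padding the features with zeros, $h_0$ thus meets the norm constraints for large $N$, and it meets \eqref{eq:constraint} by Lemma~\ref{lem:ulln}.

The function $T\psi_0$ has finitely many nonzero coordinates, which do not depend on $N$. Lipschitz functions are dense in $L^2(P_{AZ})$, and $t\cG\subseteq\cG$ for $0\le t\le1$. So Lemma~\ref{lem:approx} gives $\kappa_1(\psi_0)\to0$. Since $c_0$ is fixed and bounded, \eqref{eq:event} now gives
\begin{equation}\label{eq:comparator}
\|c_0^\top\hat g_{\psi_0}-Th_0\|_2\to0 .
\end{equation}

For a function $x(a,z)$, let $\mathcal R(x)=\E[\ell(Y-x)-\ell(Y-r)]$. Lemma~\ref{lem:ulln} and near-optimality in Stage 2 give
\begin{equation}\label{eq:erm}
\mathcal R(\hat r)\le\mathcal R(c_0^\top\hat g_{\psi_0})+3/J .
\end{equation}
Consider the Huber loss. Where $|x-r|\le M$, we have $|Y-x|\le3M$, so the excess loss conditional on $(A,Z)$ equals $(x-r)^2$. By convexity, it is at least $M|x-r|$ elsewhere. As $\ell$ is $6M$-Lipschitz,
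\[
\E\big[\min\{(x-r)^2,M|x-r|\}\big]\le\mathcal R(x)\le6M\|x-r\|_1 .
\]
Since $P_{AW}\le2\nu$, we have $\|Th_0-r\|_1\le2\eps$. Then \eqref{eq:comparator} and \eqref{eq:erm} give $\limsup\mathcal R(\hat r)\le12M\eps$. As $\eps$ is arbitrary, $\mathcal R(\hat r)\to0$, and so $\|\hat r-r\|_1\le\sqrt{\mathcal R(\hat r)}+\mathcal R(\hat r)/M\to0$.

For $\Gamma(t)=t^2$ and the squared loss, the same construction gives $\nu[(h_0-h^*)^2]\le\eps$. Now $\mathcal R(x)=\|x-r\|_2^2$, and \eqref{eq:comparator} and \eqref{eq:erm} give $\limsup\|\hat r-r\|_2^2\le2\eps$.
\end{proof}

\subsection{Consistency for the causal parameters}\label{app:causal}

The following lemma allows the test function to depend on $N$ and on the data. This is what yields convergence in norm.

\begin{lem}\label{lem:moving}
Let Assumptions~\ref{a:struct}--\ref{a:bridge} hold with $\Gamma$ superlinear. Let $\chi_N(a)\in[-1,1]$ have Lipschitz constant at most $J^{o(1)}$. Then $\mu[\chi_N(\hat h-h^*)]\to0$.
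\end{lem}

\begin{proof}
Put $k_N=\chi_N(\hat h-h^*)/2$. Fix a Lipschitz function $q(a,z)$, and let $v_N=q\chi_N\hat c$. Its supremum and Lipschitz constant are at most $J^{o(1)}$. Since $0\in\cG$, we have $\kappa_1(\hat\psi)\le1$. By \eqref{eq:split}, \eqref{eq:event} and Lemma~\ref{lem:direction},
\[
2\,|\E[qk_N]|=\big|\E[q\chi_N(T\hat h-r)]\big|
\le\sqrt{3/J}\,\|v_N\|_2+\gamma(v_N)+\|q\|_\infty\|\hat r-r\|_1 .
\]
The first term is at most $J^{-1/2+o(1)}$. The other two vanish by Lemmas~\ref{lem:approx} and~\ref{lem:stage2}. Thus
\begin{equation}\label{eq:weak}
\E[qk_N]\to0\qquad\text{for every Lipschitz }q .
\end{equation}

By convexity of $\Gamma$ and \eqref{eq:event}, $k_N$ eventually lies in the set $\{k:\nu[\Gamma(|k|)]\le B+1\}$. This set is convex, closed in $L^1(\nu)$ by Fatou's lemma, and uniformly integrable because $\Gamma$ is superlinear. Every subsequence of $(k_N)$ therefore has a further subsequence that converges weakly in $L^1(\nu)$ to some $k$ in the same set.

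Since $P_{AW}\le2\nu$ and $\mu\le2\nu$, the maps $k\mapsto\E[qk]$ and $k\mapsto\mu[k]$ are bounded linear functionals on $L^1(\nu)$. By \eqref{eq:weak}, $\E[q\,Tk]=0$ for all Lipschitz $q$, so $Tk=0$. Lemma~\ref{lem:id} gives $\mu[k]=0$, and hence $\mu[k_N]\to0$ along the further subsequence. As the first subsequence was arbitrary, the whole sequence tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix $\eps>0$ and a Lipschitz function $f_0$ with $\|f_0-\fs\|_1\le\eps$. Let $\chi_N$ be $(S\hat h-f_0)/\eps$, clipped to $[-1,1]$. Its Lipschitz constant is at most $J^{o(1)}$, and $|S\hat h-f_0|\le\chi_N(S\hat h-f_0)+\eps$ pointwise. Using $Sh^*=\fs$, we find
\[
\|S\hat h-\fs\|_1\le2\eps+\E[\chi_N(S\hat h-f_0)]\le3\eps+\mu[\chi_N(\hat h-h^*)].
\]
By Lemma~\ref{lem:moving}, and since $\eps$ is arbitrary, $\|S\hat h-\fs\|_1\to0$.

By Lemma~\ref{lem:ulln}, the unclipped estimate is uniformly within $1/J$ of $S\hat h$. Clipping cannot increase the error, because $|\fs|\le M$. After clipping, $\|\hat f-\fs\|_2^2\le2M\|\hat f-\fs\|_1\to0$.
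\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Lemmas~\ref{lem:id} and~\ref{lem:ulln} cover the policy setting, and the proofs of Lemmas~\ref{lem:stage2} and~\ref{lem:moving} do not use the form of $\mu$. Taking $\chi_N=1$ gives $\mu[\hat h]\to\mu[h^*]=v(\pi)$. Finally, $|\hat\mu[\hat h]-\mu[\hat h]|\le1/J$ for large $N$.
\end{proof}

\section{Impossibility under a First-Moment Bound}\label{app:impossible}

In this appendix, we prove Theorem~\ref{thm:impossible}. We construct models with exact proxies and a positive effect, and models with weak proxies and no effect. We then show that a sample from the second kind is close in law to a mixture of samples from the first kind.

\subsection{The models}

Let $\lambda$ be Lebesgue measure on $[0,1)$. For $\rho\in[0,1]$, let $F_\rho$ be the following law of $(A,Y)$. Draw $Y\sim\mathrm{Bernoulli}(\rho)$, and set $A=Y$ with probability $3/4$ and $A=1-Y$ otherwise. By Bayes' rule,
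\begin{equation}\label{eq:contrast}
\E_{F_\rho}[Y\mid A=1]-\E_{F_\rho}[Y\mid A=0]=\frac{3\rho}{1+2\rho}-\frac{\rho}{3-2\rho}=\frac{8\rho(1-\rho)}{3+4\rho(1-\rho)},
\end{equation}
which exceeds $2/5$ for $\rho\in(1/4,3/4)$.

A parameter is a pair $\theta=(\xi,\rho)$, where $\rho\in[0,1]$ and $\xi:[0,1)\to\{0,1\}^2$ is a Borel map, taken up to null sets. Parameters form a complete metric space under
\[
d(\theta,\theta')=\lambda(\xi\ne\xi')+|\rho-\rho'| .
\]
Write $I_\xi=\{x:\xi(x)=(0,0)\}$. Let $\Theta$ be the nonempty open set of parameters with $\lambda(I_\xi)>1/2$ and $1/4<\rho<3/4$.

In each model we draw $X\sim\lambda$ and two bits $b_W,b_Z$, and set
\[
W=(X+b_W)/2,\qquad Z=(X+b_Z)/2 .
\]
Observing $W$ is thus the same as observing $(X,b_W)$, and likewise for $Z$. We call $\fs(1)-\fs(0)$ the \emph{effect}.

\paragraph{Exact proxies.} In the model $P_\theta$, let $U=X$ and $(b_W,b_Z)=\xi(X)$. Given $X$, draw $(A,Y)$ from $F_\rho$ if $X\in I_\xi$, and from $F_1$ otherwise. For $\theta\in\Theta$, the effect exceeds $1/5$ by \eqref{eq:contrast}. The total variation distance between the observed laws of $P_\theta$ and $P_{\theta'}$ is at most $d(\theta,\theta')$.

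\paragraph{Weak proxies.} In the model $Q_{\theta,\eps}$, with $0<\eps<1$, let $U=(X,D)$ for a hidden bit $D$. If $X\in I_\xi$, draw $D\sim\mathrm{Bernoulli}(\rho)$, and then draw $b_W,b_Z$ independently from $\mathrm{Bernoulli}(\eps D)$. Otherwise, set $D=1$ and $(b_W,b_Z)=\xi(X)$. Set $Y=D$. Using an independent coin, set $A=D$ with probability $3/4$ and $A=1-D$ otherwise. The effect is zero.

\medskip
Let $\mathcal F_1$ consist of all $P_\theta$ and $Q_{\theta,\eps}$ with $\theta\in\Theta$. Obtain $\mathcal F_2$ from $\mathcal F_1$ by replacing $Z$ with $Z'=(Z+\zeta)\bmod1$. Here $\zeta$ is independent of all other variables and has density $\sum_{j\in\mathbb Z}2^{-|j|}e^{2\pi\mathrm ijx}$ on $[0,1)$. This is a Poisson kernel, and takes values in $[1/3,3]$.

\begin{lem}
Both families satisfy (i)--(iv) of Theorem~\ref{thm:impossible}.
\end{lem}

\begin{proof}
We begin with $\mathcal F_1$. The conditional independences and the bounds on $P(A=1\mid U)$ hold by construction. They give $\alpha(a,W)=P(A=a)/P(A=a\mid W)\le3$, and so (i) holds.

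Under $P_\theta$, the variables $U,W,Z$ determine one another. Hence (ii) holds and $\tau=1$. The function $h^*(a,W)=\E[Y\mid A=a,X]$ is a bridge function with values in $[0,1]$.

Under $Q_{\theta,\eps}$, let $h^*=b_W/\eps$ on $\{X\in I_\xi\}$, and $h^*=1$ elsewhere. This is a bounded nonnegative function of $W$ with $\E[h^*\mid U]=D=Y$. It is therefore a bridge function, and $\nu[h^*]=\E[D]\le1$.

For completeness under $Q_{\theta,\eps}$, condition on $A=a$ and $X=x$. If $x\notin I_\xi$, all three bits are constant. If $x\in I_\xi$, then $b_Z=1$ forces $D=1$, while $b_Z=0$ leaves positive probability on $D=0$. Conditional expectation from functions of $D$ to functions of $b_Z$ is thus an invertible triangular matrix. The same holds with $b_W$ in place of $b_Z$. Conditional expectation from functions of $b_W$ to functions of $D$ is
\[
(k_0,k_1)\mapsto\big(k_0,\ (1-\eps)k_0+\eps k_1\big),
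\]
which is also invertible. The operator $T$ acts as the composition of this map with the first one, so (ii) holds. These matrices, and the conditional laws of the bits, do not depend on $x\in I_\xi$, and each bit takes both values with positive probability. Hence $\tau<\infty$.

In $\mathcal F_2$, the independent noise preserves (i), the bridge function and $\fs$. Suppose that an integrable function $l$ of $U$ or of $W$ satisfies $\E[l\mid A=a,Z']=0$. For every integer $j$,
\[
0=\E\big[l\,1\{A=a\}e^{2\pi\mathrm ijZ'}\big]=2^{-|j|}\,\E\big[l\,1\{A=a\}e^{2\pi\mathrm ijZ}\big].
\]
By uniqueness of Fourier coefficients, $\E[l\mid A=a,Z]=0$, and (ii) follows from the case of $\mathcal F_1$. The densities of $Z'$ given $(A,W)$ and given $A$ lie in $[1/3,3]$. For each of the two values of $a$, the operator therefore has a kernel bounded by $9$ with respect to $P_{W|A=a}\otimes P_{Z'|A=a}$. So $T$ is Hilbert--Schmidt.
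\end{proof}

\subsection{Imitating weak proxies by exact proxies}

We write $P^N$ for the law of $N$ independent observed records from a model $P$, together with any randomization used by the estimator.

\begin{lem}\label{lem:mix}
Fix $\theta\in\Theta$ and $\eps\in(0,1)$, and put
\[
\rho_\eps=\frac{\rho(1-\eps)^2}{\rho(1-\eps)^2+1-\rho}.
\]
For all positive integers $N$ and $R$, there is a random parameter $\theta'$, taking finitely many values, such that
\[
\E\,d(\theta,\theta')\le2\eps+|\rho-\rho_\eps|,\qquad
\sup_E\big|\E\,P_{\theta'}^N(E)-Q_{\theta,\eps}^N(E)\big|\le N^2/R .
\]
\end{lem}

\begin{proof}
Under $Q_{\theta,\eps}$, condition on $X=x\in I_\xi$. The pair $b=(b_W,b_Z)$ has a law $p_\eps$ that does not depend on $x$, and $p_\eps(b\ne(0,0))\le2\eps$. Given also $b=(0,0)$, the pair $(A,Y)$ has law $F_{\rho_\eps}$. Given any other value of $b$, it has law $F_1$.

Divide $[0,1)$ into $R$ equal intervals, and give them independent labels drawn from $p_\eps$. For $x\in I_\xi$, let $\xi'(x)$ be the label of the interval containing $x$. Elsewhere, let $\xi'=\xi$. Put $\theta'=(\xi',\rho_\eps)$. The bound on the expected distance is immediate.

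Now condition on $X_1,\dots,X_N$, which have the same law in both experiments. If they lie in distinct intervals, their labels are independent with law $p_\eps$. By the first paragraph, the mixture then gives the records exactly the same conditional law as $Q_{\theta,\eps}^N$. Two of the points share an interval with probability at most $N^2/R$.
\end{proof}

\subsection{Failure at a fixed model}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Consider $\mathcal F_1$ first. Both treatments have probability at least $1/4$, so every function $e$ on $\{0,1\}$ satisfies $|e(1)-e(0)|\le\sqrt8\,\|e\|_2$. Since $\sqrt8/30<1/10$, an estimate with $\|\hat f_N-\fs\|_2\le1/30$ recovers the effect with error less than $1/10$. Let
\[
E_N=\big\{|\hat f_N(1)-\hat f_N(0)|<1/10\big\}.
\]
If the conclusion holds at some $Q_{\theta,\eps}$, we are done. We may therefore assume that
\begin{equation}\label{eq:good}
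Q_{\theta,\eps}^N(E_N)\to1\qquad\text{for all }\theta\in\Theta\text{ and }\eps\in(0,1).
\end{equation}

For $j\ge2$, define
\[
O_j=\big\{\theta\in\Theta:\ P_\theta^N(E_N)>1-1/j\ \text{ for some }N\ge j\big\}.
\]
The map $\theta\mapsto P_\theta^N(E_N)$ is $N$-Lipschitz, so $O_j$ is open. We claim that it is dense in $\Theta$. Take an open ball contained in $\Theta$, with center $\theta$ and radius $s$. We make three choices, in this order.
\begin{enumerate}
\item Since $\rho_\eps\to\rho$ as $\eps\to0$, choose $\eps$ with $2\eps+|\rho-\rho_\eps|<s/(3j)$.
\item By \eqref{eq:good}, choose $N\ge j$ with $Q_{\theta,\eps}^N(E_N)>1-1/(3j)$.
\item Choose $R>3jN^2$, and take $\theta'$ from Lemma~\ref{lem:mix}.
\end{enumerate}
Then $\E\,P_{\theta'}^N(E_N)>1-2/(3j)$. By Markov's inequality, $\theta'$ falls outside the ball with probability less than $1/(3j)$. Some value of $\theta'$ inside the ball must therefore satisfy $P_{\theta'}^N(E_N)>1-1/j$. This proves the claim.

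The set $\Theta$ is a nonempty open subset of a complete metric space. By Baire's theorem, there is a $\theta\in\bigcap_jO_j$, and for it $\limsup_NP_\theta^N(E_N)=1$. The effect under $P_\theta$ exceeds $1/5$, so on $E_N$ the estimated effect is wrong by more than $1/10$. Hence
\[
\limsup_{N\to\infty}P_\theta^N\big(\|\hat f_N-\fs\|_2>1/30\big)=1 .
\]

Finally, an estimator for $\mathcal F_2$ defines a randomized estimator for $\mathcal F_1$, which first adds an independent copy of $\zeta$ to each observed $Z$, modulo one. The latter fails at some member of $\mathcal F_1$, so the former fails at the corresponding member of $\mathcal F_2$.
\end{proof}

\end{document}
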